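# MIN-MAX BIAS OF REGRESSION M-ESTIMATES WHOSE LOSS DEPENDS ON THE LEVERAGE

Claude

*Autonomous unpublished manuscript*

Martin, Yohai and Zamar (1989) found two min-max bias regression estimates in two separate classes: a least quantile S-estimate and the sign GM-estimate. We ask whether either remains optimal among all M-estimates whose loss is monotone in the absolute residual and depends freely on the norm of the carriers. The $p$ carriers are elliptical with known scatter and finite variances, there is no intercept, the error density is symmetric and strictly unimodal, and the scale estimate satisfies a weak continuity condition. If the derivative of the error density has bounded variation, the sign GM-estimate is exactly min-max for every sufficiently small contamination fraction $\varepsilon$. At the normal model this holds whenever $\varepsilon\le 1/(2p+4)$. The least quantile estimate is never min-max: smoothing its jump over a width proportional to the leverage strictly lowers its bias. At the normal model we also find the exact limit of the rescaled min-max bias as $p\to\infty$ and $\varepsilon p\to\lambda$, in the form of a one-dimensional extremal problem. There is a threshold $\lambda_c\in(0.65,2.64)$ up to which the sign GM-estimate attains this limit and beyond which neither classical solution does.

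*Key words and phrases.* Min-max bias, regression, leverage, GM-estimates, S-estimates, renewal theory.

**1. Introduction.** The maximum asymptotic bias over an $\varepsilon$-contamination neighborhood measures how far a given fraction of bad data can move an estimate. Huber (1964) showed that the median minimizes it in the location model. For regression, Martin, Yohai and Zamar (1989), henceforth MYZ, solved the problem in two classes. Among M-estimates with a bounded loss of the residual $r$, the solution is an S-estimate [Rousseeuw and Yohai (1984)] which minimizes a quantile of $|r|$. Among monotone GM-estimates, it is the sign GM-estimate, which minimizes the mean of $|r|/\|\mathbf x\|$. Their paper ends with a comparison of the two bias curves, which cross when $p\ge2$.

One of these estimates caps the loss, and the other divides it by the leverage. A loss $\rho(r,\|\mathbf x\|)$ can do both, and estimates of this kind were proposed by Ferretti, Kelmansky, Yohai and Zamar (1999) and by He, Simpson and Wang (2000). What is the min-max bias over all such losses, and does either solution of MYZ survive?

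The optimality results known to us do not decide this. Yohai and Zamar (1993) extended the optimality of least quantile estimates to all residual admissible estimates, a class defined through the distribution of the residuals alone. The bias formulas of Berrendero and Zamar (2001) and Berrendero, Mendes and Tyler (2007) also concern criteria which ignore the leverage. He and Simpson (1993) proved a dimension-dependent lower bound for locally linear estimates, but it concerns infinitesimal contamination and does not cover discontinuous losses. The projection estimates of Maronna and Yohai (1993) have bias of order $\varepsilon$ uniformly in $p$. They are not M-estimates, and our bounds do not apply to them.

We work in the setting of MYZ, with known scatter matrix and no intercept. Under the assumptions of Section 2 the answer is as follows.

1. For small $\varepsilon$ the sign GM-estimate is *exactly* min-max, even against redescending and discontinuous losses tuned to $\varepsilon$ (Theorem 3.2). At the normal model, $\varepsilon\le1/(2p+4)$ suffices.
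2. The least quantile estimate is not min-max for any $p$ and any $\varepsilon\in(0,1/2)$. An explicit S-estimate with a continuous loss has smaller maximum bias (Theorem 4.1).
3. At the normal model, if $p\to\infty$ and $\varepsilon p\to\lambda\in(0,\infty)$, then $\sqrt p$ times the min-max bias converges to a limit which we identify. Beyond a threshold $\lambda_c$ it lies strictly below the limits of both classical estimates (Theorem 6.1). If $\varepsilon p\to\infty$ with $\varepsilon$ bounded away from $1/2$, the least quantile estimate is asymptotically min-max (Theorem 6.2).

The lower bounds use contamination whose carriers point along the bias, as in MYZ. However, the leverage must now stay finite, and the contamination must make one fit beat all nearer fits simultaneously. A separation argument turns this into an inequality for a random walk on the residual axis. Lorden's (1970) overshoot bound then shows that the loss is a Lipschitz function plus a bounded one. These two parts correspond to the two classes of MYZ.

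Section 2 defines the class of estimates. Section 3 gives the lower bound and the optimality of the sign GM-estimate, and Section 4 improves on the least quantile estimate. Sections 5 and 6 treat the normal model for fixed and for growing $p$. Section 7 compares the biases and lists what remains open.

**2. General setup and M-estimates with leverage.**

2.1. *The target model.* Let $y=\mathbf x'\boldsymbol\theta_0+u$, where $u\sim F_0$ is independent of $\mathbf x\in\mathbb R^p$, and $\mathbf x$ is elliptical about the origin with known scatter matrix. By equivariance we take $\boldsymbol\theta_0=\mathbf 0$ and $\mathbf x$ spherical. Let $H_0$ be the distribution of $(y,\mathbf x)$. For $0<\varepsilon<1/2$ put
$$V_\varepsilon=\{(1-\varepsilon)H_0+\varepsilon H^*\colon H^*\text{ arbitrary}\},\qquad B_\varepsilon(\mathbf T)=\sup_{H\in V_\varepsilon}\|\mathbf T(H)\|.$$
Throughout,
$$\kappa=\varepsilon/(1-\varepsilon),\qquad v=\|\mathbf x\|,\qquad w=|x_1|.$$
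Expectations without a subscript refer to $H_0$ and to independent auxiliary variables. We always assume A1 and A2, and use A1\* only where stated.

A1. $F_0$ has a symmetric continuous density $f$, strictly decreasing on $[0,\infty)$.

A1\*. In addition, $f$ is absolutely continuous and $f'$ has finite total variation $4K$.

A2. $\mathbf x$ is spherical, $P(\mathbf x=\mathbf 0)=0$ and $m_2=Ex_1^2<\infty$.

Let $Q(u,z)=P(|y-z|>u)$, so that $Q=1$ for $u\le0$. For $u,z>0$,
$$\partial_zQ(u,z)=f(u-z)-f(u+z)>0.\tag{2.1}$$

2.2. *The two classical solutions.* Define the continuous, strictly increasing functions
$$k_G(t)=E\Big[\frac wv\,\{2F_0(tw)-1\}\Big],\qquad k_S(t)=\max_{u>0}E[Q(u,tw)-Q(u,0)].$$
By Lemma 5.3 of MYZ, the maximum bias of the sign GM-estimate is $B_G=k_G^{-1}(\kappa)$, understood as infinite if $\kappa\ge\sup k_G$. By their Lemma 3.2, the smallest maximum bias of a least quantile estimate is $B_S=k_S^{-1}(\kappa)$. Note that $k_G$ is concave, with $k_G'(t)=2E[w^2f(tw)/v]$.

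2.3. *The class of estimates.* We consider measurable losses $\rho(r,v)$ and scale functionals $s(H)$ satisfying the following.

A3. (i) $\rho$ is even in $r$ and nondecreasing in $|r|$.
(ii) $\sup_{r,v\ge0}[\rho(r+av,v)-\rho(r,v)]<\infty$ for every $a>0$.
(iii) With positive probability under $H_0$, $\rho(\cdot,v)$ is not constant on $(0,\infty)$.

A4. $s(H)$ is regression invariant and takes its values on $V_\varepsilon$ in an interval $[s_1,s_2]\subset(0,\infty)$. When $H^*$ is a mixture of finitely many fixed point masses, $s(H)$ is continuous in the mixing weights.

By A3(ii), the criterion
$$L_H(\boldsymbol\theta)=E_H\Big[\rho\Big(\frac{y-\mathbf x'\boldsymbol\theta}{s(H)},v\Big)-\rho\Big(\frac y{s(H)},v\Big)\Big]$$
is finite for every $H\in V_\varepsilon$. The estimate $\mathbf T(H)$ is a minimizer of $L_H$ or, as in MYZ, the limit of a minimizing sequence. If no minimizing sequence converges, the bias is infinite. Let $\mathcal M$ be the class of these estimates, and let
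$$B^*=B^*(\varepsilon,p)=\inf_{\mathbf T\in\mathcal M}B_\varepsilon(\mathbf T).$$

The class contains the M-estimates of MYZ with general scale, provided the scale is continuous in the sense of A4. It contains their GM-estimates with bounded monotone score $\psi$, for which $\rho(r,v)=v^{-1}\int_0^{|r|}\psi(u,v)\,du$ and $s\equiv1$. It also contains the following S-estimates.

LEMMA 2.1. *Let $\rho$ satisfy A3 and be continuous in $r$, with $0\le\rho\le1$ and $\rho(\infty,v)=1$. Suppose that $(1-\varepsilon)E\rho(y/c,v)+\varepsilon\le b_0<1-\varepsilon$ for some $c>0$. Then for $H\in V_\varepsilon$ the problem of minimizing $s$ subject to*
$$E_H\rho\big((y-\mathbf x'\boldsymbol\theta)/s,\,v\big)\le b_0$$
*has a solution $(\mathbf T(H),s(H))$ with $s(H)\le c$, and $\mathbf T\in\mathcal M$ with scale $s(H)$.*

PROOF. The pair $(\mathbf 0,c)$ is feasible. The contribution of $H_0$ to the constraint tends to $1-\varepsilon$ as $s\to0$, uniformly in $\boldsymbol\theta$. It also does so as $\|\boldsymbol\theta\|\to\infty$, uniformly in $s\le c$. Hence the feasible pairs with $s\le c$ lie in a compact subset of $\mathbb R^p\times(0,\infty)$ which does not depend on $H$.

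The constraint function is continuous in $\boldsymbol\theta$, $s$ and the mixing weights, and strictly decreasing in $s$. Existence and A4 follow. If $\mathbf T(H)$ did not minimize $L_H$, another $\boldsymbol\theta$ would satisfy the constraint strictly, and $s(H)$ could be reduced. □

**3. Optimality of the sign GM-estimate.**

3.1. *A lower bound for the maximum bias.* For a loss $\rho$ put
$$R(t)=E[\rho(y-tx_1,v)-\rho(y,v)].$$
By A3 and (2.1), $R$ is continuous and strictly increasing on $[0,\infty)$.

A *step* is a random variable $A$ with finitely many values, all positive. We say that $\rho$ has *unit gain* for $A$ if
$$E\rho(r+Av,v)-\rho(r,v)\le1\qquad\text{for all fixed }r\ge0,\ v>0.$$
Define
$$k^*(t)=\sup E[R(t)-R(t-A)],$$
where the supremum is over steps $A\le t$ and losses satisfying A3 with unit gain for $A$.

LEMMA 3.1. *If $\kappa>k^*(t)$, then $B^*\ge t$.*

PROOF. Fix $\mathbf T\in\mathcal M$, $a_0\in(0,t)$ and $\kappa'\in(k^*(t),\kappa)$. Let $\rho_s(r,v)=\rho(r/s,v)$, and let $R_s$ be the corresponding function $R$. For a probability measure $\nu$ on pairs $(r,v)\in(0,\infty)^2$ put
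$$\ell_s(a)=R_s(t)-R_s(t-a),\qquad \Gamma_s(a,\nu)=\int[\rho_s(r+av,v)-\rho_s(r,v)]\,d\nu.$$
Both are nondecreasing in $a$.

Let $H^*_\nu$ be the distribution of $(y,\mathbf x)=(tv+r,\,v\mathbf e_1)$ under $\nu$. Such a point has residual $r$ at $t\mathbf e_1$, and residual at least $r+av$ at any $\boldsymbol\theta$ of norm $t-a$. Hence, if $H=(1-\varepsilon)H_0+\varepsilon H_\nu^*$ and $s(H)=s$,
$$L_H(\boldsymbol\theta)-L_H(t\mathbf e_1)\ge(1-\varepsilon)[\kappa\Gamma_s(a,\nu)-\ell_s(a)],\qquad\|\boldsymbol\theta\|=t-a.\tag{3.1}$$

First fix $s$. Choose $a_0<a_1<\dots<a_n=t$ with $\ell_s(a_{j+1})\le(\kappa/\kappa')\ell_s(a_j)$. Call $(r,v)$ regular if $\rho_s(\cdot,v)$ is continuous at $r$ and at all the points $r+a_jv$. We claim that some $\nu$ supported on finitely many regular pairs satisfies
$$\kappa'\,\Gamma_s(a_j,\nu)>\ell_s(a_j),\qquad j=0,\dots,n.\tag{3.2}$$

If not, the convex set of vectors $(\Gamma_s(a_j,\nu))_j$ misses an open orthant. Separating the two sets gives a step $A$ with values among the $a_j$ such that, for all regular pairs,
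$$E\rho_s(r+Av,v)-\rho_s(r,v)\le\Gamma:=E\ell_s(A)/\kappa'.$$
For each $v$, all but countably many $r$ are regular. Taking limits from the right, the right-continuous version of $\rho_s/\Gamma$ has unit gain for $A$. Passing to this version does not change $R_s$, because $y$ has a density. Therefore $k^*(t)\ge E\ell_s(A)/\Gamma=\kappa'$, a contradiction.

By (3.2), $\kappa\Gamma_s(a_j,\nu)>\ell_s(a_{j+1})$ for $j<n$. These finitely many inequalities persist for $s'$ near $s$, by regularity and dominated convergence. By monotonicity in $a$ they imply
$$\inf_{a_0\le a\le t}[\kappa\Gamma_{s'}(a,\nu)-\ell_{s'}(a)]>0.\tag{3.3}$$

Cover $[s_1,s_2]$ by finitely many such neighborhoods, with measures $\nu_i$ and a subordinate continuous partition of unity $\pi_i$. Let $H^s$ be the contaminated distribution built from $\sum_i\pi_i(s)\nu_i$. By A4 the map $s\mapsto s(H^s)$ is continuous from $[s_1,s_2]$ into itself, so it has a fixed point $s^*$.

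Since (3.3) is preserved by mixing, it holds at $s^*$ for $\sum_i\pi_i(s^*)\nu_i$. By (3.1), under $H^{s^*}$ the fit $t\mathbf e_1$ beats the whole ball of radius $t-a_0$ by a fixed margin. Thus $\|\mathbf T(H^{s^*})\|\ge t-a_0$. Let $a_0\to0$. □

3.2. *The structure of losses with unit gain.* We use the following result of Lorden (1970, Theorem 1). For a random walk with i.i.d. positive increments distributed as $A$, the expected overshoot at the first passage above any level not below the starting point is at most $EA^2/EA$.

LEMMA 3.2. *Let $A$ be a step, and let $h$ be nondecreasing on $[0,\infty)$ with*
$$Eh(r+A)-h(r)\le1\qquad\text{for all }r\ge0.\tag{3.4}$$
*Then $h=h_1+h_2$, where $h_1$ is nondecreasing with Lipschitz constant $L=1/EA$, and $0\le h_2\le D=EA^2/(EA)^2$.*

PROOF. Let $0\le r_0\le r_1$. Start a random walk $S_n$ at $r_0$ with increments distributed as $A$, and let $N$ be the first $n$ with $S_n>r_1$. The time $N$ is bounded, and $h(S_n)-n$ is a supermartingale by (3.4). Optional stopping, Wald's identity and Lorden's bound give
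$$h(r_1)-h(r_0)\le Eh(S_N)-h(r_0)\le EN\le L(r_1-r_0)+D.$$
Put $h_1(r)=\inf_{0\le r_0\le r}[h(r_0)+L(r-r_0)]$. This function is nondecreasing and $L$-Lipschitz, and the last display gives $h-D\le h_1\le h$. □

THEOREM 3.1. *Under A1\* and A2,*
$$k^*(t)\le\max_{0\le b\le t/2}\big\{k_G(t-b)+4Km_2\,b(t-b)\big\}.\tag{3.5}$$

PROOF. Let $0\le z'\le z$, and let $h_1,h_2$ be as in Lemma 3.2. By (2.1),
$$E[h_1(|y-z|)-h_1(|y-z'|)]=\int_0^\infty h_1'(u)[Q(u,z)-Q(u,z')]\,du\le L\int_{z'}^z\{2F_0(\xi)-1\}\,d\xi.$$

Next, $Eh_2(|y-z|)$ is the integral of $h_2(|u|)$ against the density $\frac12[f(u-z)+f(u+z)]$. The derivative of this density in $z$ has $L_1$ norm
$$\tfrac12\int|f'(u+z)-f'(u-z)|\,du\le4Kz.$$
So the total variation distance between the densities at $z$ and $z'$ is at most $K(z^2-z'^2)$, and
$$E[h_2(|y-z|)-h_2(|y-z'|)]\le DK(z^2-z'^2).\tag{3.6}$$

Now let $\rho$ have unit gain for a step $A\le t$, and put $b=EA^2/(2EA)\le t/2$. Condition on $\mathbf x$ and apply Lemma 3.2 to $h=\rho(\cdot,v)$ and the step $Av$. This gives $L=1/(vEA)$ and $D=2b/EA$. Take $z=tw$ and $z'=(t-A)w$ above, and average over $\mathbf x$ and $A$:
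$$E[R(t)-R(t-A)]\le\frac1{EA}\,E\int_0^Ak_G(t-a)\,da+\frac{2b}{EA}\,Km_2\,E(2tA-A^2).$$

The measure $P(A>a)\,da/EA$ is a probability with mean $b$, and $k_G$ is concave. So the first term is at most $k_G(t-b)$. The second term equals $4Km_2b(t-b)$, because $E(2tA-A^2)=2(t-b)EA$. □

3.3. *The min-max property.*

THEOREM 3.2. *Assume A1\* and A2. If $B_G<\infty$ and*
$$k_G'(B_G)\ge4Km_2B_G,\tag{3.7}$$
*then the sign GM-estimate is min-max in $\mathcal M$, that is, $B^*=B_G$. In particular, this holds for all sufficiently small $\varepsilon$.*

PROOF. Let $t<B_G$. The expression in braces in (3.5) is concave in $b$. Its derivative at $b=0$ is $4Km_2t-k_G'(t)$, which is nonpositive by (3.7) and the concavity of $k_G$. Hence $k^*(t)\le k_G(t)<\kappa$, and Lemma 3.1 gives $B^*\ge t$.

The sign GM-estimate belongs to $\mathcal M$, so $B^*=B_G$. Finally, $B_G\to0$ as $\varepsilon\to0$, while $k_G'(0)>0$. □

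**4. Improving on the least quantile estimate.** Under their condition A2\*, which holds for normal errors, Theorem 4.2 of MYZ shows that no bounded loss of the residual alone improves on the jump function. In particular, smoothing the jump cannot help. It does help if the width of the smoothing is proportional to the leverage.

For $\eta>0$ define the *ramp loss*
$$\rho_\eta(r,v)=\min\Big\{1,\ \exp\Big(\frac{|r|-1}{\eta v}-1\Big)\Big\},\quad v>0,\qquad\rho_\eta(r,0)=1.$$
If $Z$ is standard exponential and $v>0$, then $\rho_\eta(r,v)=P\{1+\eta v(1-Z)\le|r|\}$. Therefore
$$g_\eta(s,t):=E\rho_\eta\big((y-tx_1)/s,\,v\big)=EQ\big(s+s\eta v(1-Z),\,tw\big).\tag{4.1}$$
The last expression also defines $g_0$.

Let $c$ attain the maximum in the definition of $k_S(B_S)$, so that
$$g_0(c,0)+\kappa=g_0(c,B_S)<1.\tag{4.2}$$
Put $b_\eta=(1-\varepsilon)g_\eta(c,0)+\varepsilon$. For small $\eta$ we have $b_\eta<1-\varepsilon$, so Lemma 2.1 with $b_0=b_\eta$ defines an S-estimate $\mathbf T_\eta\in\mathcal M$. It is regression and scale equivariant.

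THEOREM 4.1. *Under A1 and A2, for every $p$ and every $\varepsilon\in(0,1/2)$,*
$$B_\varepsilon(\mathbf T_\eta)\le B_S-c\eta+o(\eta)\qquad\text{as }\eta\to0.$$
*In particular, $B^*<B_S$.*

PROOF. Let $H\in V_\varepsilon$, $s=s(H)\le c$ and $t=\|\mathbf T_\eta(H)\|>0$. Move $\mathbf T_\eta(H)$ a distance $a$ toward the origin. Each absolute residual grows by at most $av$, so each value of the loss is multiplied by at most $e^{a/(\eta s)}$.

The contribution of $H^*$ to the constraint is at most $b_\eta-(1-\varepsilon)g_\eta(s,t)$. Since $\mathbf T_\eta(H)$ minimizes $L_H$,
$$(1-\varepsilon)[g_\eta(s,t)-g_\eta(s,t-a)]\le\big(e^{a/(\eta s)}-1\big)[b_\eta-(1-\varepsilon)g_\eta(s,t)].$$
Dividing by $a$ and letting $a\to0$ gives
$$g_\eta(s,t)+\eta s\,\partial_tg_\eta(s,t)\le g_\eta(c,0)+\kappa.\tag{4.3}$$

Suppose the theorem fails. Then there are $\delta\in(0,c)$ and a sequence $\eta\to0$ along which (4.3) holds with some $s\le c$ and $t\ge B_S-\delta\eta$. The right side of (4.3) tends to $g_0(c,B_S)$. The function $g_\eta$ is strictly decreasing in $s$ and strictly increasing in $t$, as is its limit $g_0$. It follows that $s\to c$ and $t\to B_S$. Since $\partial_zQ$ is bounded and continuous,
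$$\partial_tg_\eta(s,t)\to d:=\partial_tg_0(c,B_S)>0.$$

The function $Q$ is Lipschitz, and differentiable where $u>0$. Also $Ev<\infty$, and $1-Z$ has mean zero and is independent of $\mathbf x$. Dominated convergence in (4.1) therefore gives
$$g_\eta(c,0)=g_0(c,0)+o(\eta),$$
$$g_\eta(s,t)\ge g_\eta(c,B_S-\delta\eta)=g_0(c,B_S)-\delta\eta d+o(\eta).$$
Substituting in (4.3) and using (4.2), we obtain $(c-\delta)\eta d\le o(\eta)$, a contradiction. □

**5. The min-max bias for $(y,\mathbf x)$ multivariate normal.** From now on $H_0=N(\mathbf 0,\mathbf I_{p+1})$, and $\varphi$ and $\Phi$ denote the standard normal density and distribution function. Then $K=\varphi(1)$ and $m_2=1$.

The gross-error sensitivity of the sign GM-estimate is
$$\gamma=\frac1{k_G'(0)}=\frac{p}{2\varphi(0)Ev}.$$
The quantity $p/Ev$ is the mean of a $\chi_{p+1}$ variable, so $\gamma^2\le\pi(p+1)/2$.

In the integral for $k_G'(t)$, substitute $x_1=z/\sqrt{1+t^2}$ and use $x_1^2\le z^2$ in the factor $1/v$. Together with concavity this gives
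$$k_G'(t)\ge\frac{(1+t^2)^{-3/2}}{\gamma},\qquad\frac{t}{\gamma\sqrt{1+t^2}}\le k_G(t)\le\frac t\gamma.\tag{5.1}$$

The bound behind (3.6), and the choice $u=1$ in the definition of $k_S$, give
$$2\varphi(1)\big[1-(1+t^2)^{-1/2}\big]\le k_S(t)\le\varphi(1)t^2.\tag{5.2}$$

THEOREM 5.1. *At the normal model, $B^*=B_G$ whenever $\gamma\kappa<1$ and*
$$4\varphi(1)\gamma^2\kappa\le(1-\gamma^2\kappa^2)^2.\tag{5.3}$$
*These conditions hold if $\varepsilon\le1/(2p+4)$.*

PROOF. Put $z=\gamma\kappa$. By (5.1), $B_G\le z/\sqrt{1-z^2}$, and hence
$$B_G(1+B_G^2)^{3/2}\le z/(1-z^2)^2.$$
Using (5.1) again, (5.3) implies (3.7).

If $\varepsilon\le1/(2p+4)$, then $\kappa\le a:=1/(2p+3)$ and $\gamma^2\kappa\le\pi(1-a)/4$. Since $4\varphi(1)<1$,
$$4\varphi(1)\gamma^2\kappa+2\gamma^2\kappa^2\le\frac\pi4(1-a)(1+2a)\le\frac{9\pi}{32}<1.$$
This gives $\gamma\kappa<1$ and (5.3). □

For $p=2,3,5,10$, condition (5.3) holds up to $\varepsilon=0.15,\ 0.12,\ 0.09,\ 0.05$, respectively. Outside this range, Theorem 3.1 still limits what a better loss can gain.

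THEOREM 5.2. *At the normal model, let $\beta=\min\{\gamma\kappa,\sqrt{\kappa/\varphi(1)}\}$. Then $B^*\ge\frac34\beta$ for all $p$ and $\varepsilon$. If $\beta<1$, then also $\min(B_G,B_S)\le\beta/\sqrt{1-\beta^2}$.*

PROOF. Put $t_0=1/(4\varphi(1)\gamma)$ and $\sigma=\sqrt{\kappa/\varphi(1)}$, so that $\gamma\kappa=\sigma^2/(4t_0)$. By (3.5) and (5.1),
$$k^*(t)\le\max_{b\ge0}4\varphi(1)(t-b)(t_0+b).$$
The right side equals $t/\gamma$ for $t\le t_0$, and is always at most $\varphi(1)(t+t_0)^2$.

If $\sigma\le2t_0$, Lemma 3.1 gives $B^*\ge\gamma\kappa$. Otherwise it gives $B^*\ge\sigma-t_0$. This is at least $\frac34\sigma^2/(4t_0)$ when $2t_0\le\sigma\le4t_0$, and at least $\frac34\sigma$ when $\sigma\ge4t_0$.

The bound on $B_G$ follows from (5.1). For $\sigma<1$, (5.2) gives $(1+B_S^2)^{-1/2}\ge1-\sigma^2/2\ge\sqrt{1-\sigma^2}$, which is the bound on $B_S$. □

**6. The min-max bias for a large number of carriers.**

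6.1. *The limiting problem.* For nondecreasing $h$ on $[0,\infty)$ of at most linear growth, put
$$I(h)=\tfrac12E[(y^2-1)h(|y|)]=\int_0^\infty u\varphi(u)\,dh(u).$$
Define
$$\Lambda(\tau)=\sup\ I(h)\,E(2\tau A-A^2),\tag{6.1}$$
where the supremum is over steps $A\le\tau$ and nondecreasing $h$ satisfying (3.4).

LEMMA 6.1. (i) *$\Lambda(\tau)/\tau$ is nondecreasing and $\Lambda(\tau)/\tau^2$ is nonincreasing. Hence $\Lambda$ is a continuous increasing bijection of $(0,\infty)$.*

(ii) *For all $\tau>0$, $\ \varphi(1)\tau^2<\Lambda(\tau)\le\varphi(1)(\tau+\sqrt e/2)^2$.*

(iii) *There is $\tau_c\in[\sqrt e/2,\,2\sqrt e)$ such that $\Lambda(\tau)=2\varphi(0)\tau$ for $\tau\le\tau_c$, and $\Lambda(\tau)>2\varphi(0)\tau$ for $\tau>\tau_c$.*

PROOF. Both $E(2A-A^2/\tau)$ and the set of admissible steps increase with $\tau$. This gives the first assertion of (i). For the second, let $\tau'<\tau$ and replace $A$ by $\min(A,\tau')$. This preserves (3.4), and $1-(1-A/\tau')_+^2\ge1-(1-A/\tau)^2$. The finiteness and positivity of $\Lambda$ are shown next.

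With $b=EA^2/(2EA)$, Lemma 3.2 gives $I(h)\le[\varphi(0)+2b\varphi(1)]/EA$. Therefore
$$\Lambda(\tau)\le\max_{b\ge0}4\varphi(1)(\tau-b)(b+\sqrt e/2).$$
This proves the upper bound in (ii), and shows that $\Lambda(\tau)\le2\varphi(0)\tau$ for $\tau\le\sqrt e/2$. The choice $A=a$, $h(r)=r/a$ with $a\to0$ gives $\Lambda(\tau)\ge2\varphi(0)\tau$ for all $\tau$.

Now take $h=\rho_\eta(\cdot,1)$. Let $A=\tau$ with probability $q=1-e^{-a/\eta}$, and $A=a$ otherwise. Then
$$Eh(r+A)-h(r)\le q[1-h(r)]+(1-q)(e^{a/\eta}-1)h(r)=q,$$
so $h/q$ satisfies (3.4). Letting $a\to0$ gives $\Lambda(\tau)\ge(\tau^2+2\tau\eta)I(h)$.

Since $h$ is the distribution function of $1+\eta(1-Z)$ on $[0,\infty)$, we have $I(h)=\varphi(1)+o(\eta)$. A small $\eta$ gives the strict inequality in (ii).

Part (iii) follows from (i) and these bounds, because $\varphi(1)\tau^2=2\varphi(0)\tau$ at $\tau=2\sqrt e$. □

Put $\lambda_c=2\varphi(0)\tau_c$, so that $0.65<\lambda_c<2.64$. If $p\to\infty$ and $\varepsilon p\to\lambda$, then (5.1) and (5.2) give
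$$\sqrt p\,B_G\to\frac{\lambda}{2\varphi(0)},\qquad\sqrt p\,B_S\to\sqrt{\frac{\lambda}{\varphi(1)}}.\tag{6.2}$$

THEOREM 6.1. *At the normal model, if $p\to\infty$ and $\varepsilon p\to\lambda\in(0,\infty)$, then*
$$\sqrt p\,B^*\to\Lambda^{-1}(\lambda).$$
*The limit is approached by regression and scale equivariant estimates with bounded losses of the form $h(\sqrt p\,|r|/v)$. It equals the first limit in (6.2) for $\lambda\le\lambda_c$, and is strictly smaller than both limits for $\lambda>\lambda_c$.*

PROOF. Let $h$ be the sum of an $L$-Lipschitz function and a function with values in $[0,D]$. Then $W(z)=Eh(|y-z|)$ is even and smooth, with $W''(0)=2I(h)$. Its fourth derivative is bounded by $L\int|\varphi'''|+D\int|\varphi''''|$. Hence there is an absolute constant $C$ such that, for $|z'|\le z$,
$$\big|W(z)-W(z')-I(h)(z^2-z'^2)\big|\le C(L+D)\,z^2(z^2-z'^2).\tag{6.3}$$
Put $\zeta=v/\sqrt p$. Then $E(w^2\mid v)=\zeta^2$ and $E(w^4\mid v)\le3\zeta^4$, and $\zeta\to1$ in $L_4$.

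*Lower bound.* Let $t=\tau/\sqrt p$, and let $\rho$ have unit gain for a step $A/\sqrt p$ with $A\le\tau$. Given $\mathbf x$, the function $h=\rho(\cdot,v)$ satisfies (3.4) for the step $\zeta A\le\zeta\tau$. By (6.1) and Lemma 3.2,
$$I(h)E(2\tau A-A^2)\le\zeta^{-2}\Lambda(\zeta\tau),\qquad L+D\le(\zeta^{-1}+\tau)/EA.$$

Apply (6.3) with $z=\tau w/\sqrt p$ and $z'=(\tau-A)w/\sqrt p$, and use $E(2\tau A-A^2)\le2\tau EA$ in the remainder. Averaging over $\mathbf x$ and taking the supremum over $\rho$ and $A$, we get
$$p\,k^*(\tau/\sqrt p)\le E\Lambda(\zeta\tau)+\frac{6C\tau^3}{p}E(\zeta^3+\tau\zeta^4).$$
By Lemma 6.1(i), $\Lambda(\zeta\tau)\le\Lambda(\tau)\max(\zeta,\zeta^2)$. So the upper limit of the right side is at most $\Lambda(\tau)$. If $\Lambda(\tau)<\lambda$, Lemma 3.1 gives $\sqrt p\,B^*\ge\tau$ for large $p$.

*Upper bound.* Let $\Lambda(\tau)>\lambda$, and choose $A$ and $h$ in (6.1) with $I(h)E(2\tau A-A^2)>\lambda$. Replacing $h(r)$ by $h(\min(r,r_0))-h(0)$ with $r_0$ large, we may assume that $0\le h\le M<\infty$. Take $\rho(r,v)=h(\sqrt p\,|r|/v)$ for $v>0$, and $\rho(r,0)=0$.

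For $s(H)$ take the S-scale of Lemma 2.1 with the biweight loss $\chi$ and $b_0=1/2$, normalized so that $s(H_0)=1$. On $V_\varepsilon$ it lies between the roots of $(1-\varepsilon)E\chi(y/s)=1/2$ and $(1-\varepsilon)E\chi(y/s)+\varepsilon=1/2$. These roots do not depend on $p$ and tend to 1.

Let $H\in V_\varepsilon$ and $s=s(H)$. By (6.3) with $L=0$ and $D=M$,
$$R_s(t)-R_s(|t'|)\ge(J-3CMt^2)(t^2-t'^2),\qquad|t'|\le t.\tag{6.4}$$
Here $J=E[\zeta^2\int u s\zeta\,\varphi(us\zeta)\,dh(u)]$, which tends to $I(h)$ uniformly in $H$. Choose $t_1>0$ so small that
$$[I(h)-3CMt_1^2]\,E(2\tau A-A^2)>\lambda.$$

Suppose $\tau/\sqrt p\le\|\boldsymbol\theta\|\le t_1$, and move $\boldsymbol\theta$ toward the origin by the random distance $sA/\sqrt p$. By (3.4), the loss of any single observation increases by at most 1 on average. By (6.4), the expected loss under $H_0$ decreases by at least
$$(J-3CMt_1^2)\,E(2\tau sA-s^2A^2)/p,$$
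which exceeds $\kappa$ for large $p$.

Suppose instead $\|\boldsymbol\theta\|>t_1$, and replace $\boldsymbol\theta$ by $\mathbf 0$. Any single loss increases by at most $M$. The expected loss under $H_0$ decreases by at least $(J-3CMt_1^2)t_1^2$, which exceeds $\kappa M$ for large $p$.

In both cases $L_H(\boldsymbol\theta)$ exceeds $\inf L_H$ by a margin which does not depend on $\boldsymbol\theta$. Thus $B_\varepsilon(\mathbf T)\le\tau/\sqrt p$ for large $p$. The last assertion of the theorem follows from Lemma 6.1. □

6.2. *Contamination large compared with $1/p$.* Here we construct one contamination which works against all losses at once. Say that $\boldsymbol\theta$ is *dominated* under $H$ if some $\tilde{\boldsymbol\theta}$ satisfies
$$P_H(|y-\mathbf x'\tilde{\boldsymbol\theta}|>u\mid v)<P_H(|y-\mathbf x'\boldsymbol\theta|>u\mid v)$$
for all $u>0$ and almost all $v$. This is the ordering behind the residual admissibility of Yohai and Zamar (1993), taken conditionally on the leverage.

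THEOREM 6.2. *At the normal model, suppose that*
$$\kappa>k_S(t)+(t+1.3\,t^2)/\sqrt p.\tag{6.5}$$
*Then $B_\varepsilon(\mathbf T)\ge t$ for every $\mathbf T\in\mathcal M$, and for every estimate which never returns a dominated fit. Consequently, $B^*/B_S\to1$ if $\varepsilon p\to\infty$ and $\varepsilon\le\varepsilon_0<1/2$.*

PROOF. Let $\bar g(r)=\varphi(1)$ for $r\le1$ and $\bar g(r)=r\varphi(r)$ for $r>1$. This function is nonincreasing and $-\varphi'\le\bar g$. So (2.1) gives $\partial_zQ(u,z)\le2z\,\bar g(u-z)$. For $0<a\le t$ put
$$\Delta_a(u,v)=E[Q(u,tw)-Q(u,(t-a)w)\mid v],$$
$$q(v)=\sup_u\Delta_t(u,v),\qquad j(u,v)=E[2tw^2\bar g(u-tw)\mid v].$$
Then $\Delta_a(u,v)\le\min\{q(v),\,a\,j(u,v)\}$, and $j$ is nonincreasing in $u$.

Let $\nu_v$ be the measure on $[0,\infty)$ with an atom $q(v)$ at 0 and density $j(\cdot,v)/v$ on $(0,\infty)$. We claim that
$$\nu_v\big((u-av,\,u)\big)\ge\Delta_a(u,v)\qquad\text{for all }u>0.\tag{6.6}$$
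If $u<av$, the interval contains the atom. Otherwise the density on it is at least $j(u,v)/v$. This proves (6.6).

We next bound $n=E\nu_v([0,\infty))$. Since $\partial_zQ\le2z\varphi(1)$,
$$|\Delta_t(u,v)-\Delta_t(u,\tilde v)|\le\varphi(1)t^2|v^2-\tilde v^2|/p.$$
Averaging over an independent copy $\tilde v$ of $v$ gives $Eq(v)\le k_S(t)+2\varphi(1)t^2/\sqrt p$.

The densities contribute $2t\varphi(1)E[w^2(tw+2)/v]$. Now $E(w^2/v)=Ev/p\le p^{-1/2}$ and $E(w^3/v)=pEw^3/Ev^3\le1.6\,p^{-1/2}$. Adding the terms, $n$ is at most the right side of (6.5). Hence $n<\kappa$.

Let $H^*$ be the distribution of $(tv+r,\,v\mathbf e_1)$ when $(r,v)$ has distribution $n^{-1}\nu_v(dr)P(dv)$, and let $H=(1-\varepsilon)H_0+\varepsilon H^*$. Take $\|\boldsymbol\theta\|=t-a$. Passing from $t\mathbf e_1$ to $\boldsymbol\theta$ increases every contaminating residual by at least $av$. By (6.6) and $\kappa/n>1$, $\boldsymbol\theta$ is dominated by $t\mathbf e_1$. Integrating (6.6) against $d\rho_s(u,v)$, with $s=s(H)$, gives
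$$L_H(\boldsymbol\theta)-L_H(t\mathbf e_1)\ge(1-\varepsilon)(\kappa/n-1)[R_s(t)-R_s(\|\boldsymbol\theta\|)].$$
This proves the first assertion.

For the second, note that $k_S(t)=\max_u2[\Phi(u)-\Phi(u/\sqrt{1+t^2})]$, with the maximum attained in $[1,\sqrt{1+t^2}]$. Hence there is $c_1>0$ such that $k_S(t)-k_S(t')\ge c_1(t^2-t'^2)$ for $t'\le t\le B_S(\varepsilon_0)$.

By (5.2), $\sqrt p\,B_S\to\infty$. So for each $\delta\in(0,1)$, condition (6.5) eventually holds with $t=(1-\delta)B_S$. Together with Theorem 4.1 this gives $B^*/B_S\to1$. □

**7. Comparing the min-max biases.** Table 1 shows the limits in (6.2), together with the lower bound for $\Lambda^{-1}(\lambda)$ from Lemma 6.1. In the first column that bound is exact.

TABLE 1. *Limits of $\sqrt p$ times the maximum bias as $\varepsilon p\to\lambda$*

| $\lambda$ | 0.5 | 1 | 2 | 4 | 16 |
|---|---|---|---|---|---|
| Sign GM-estimate | 0.63 | 1.25 | 2.51 | 5.01 | 20.05 |
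| Least quantile estimate | 1.44 | 2.03 | 2.87 | 4.07 | 8.13 |
| Lower bound for $\mathcal M$ | 0.63 | 1.20 | 2.05 | 3.24 | 7.30 |

The two solutions of MYZ thus have different standing in the larger class. The sign GM-estimate is exactly optimal on a whole interval of values of $\varepsilon$. The least quantile estimate is optimal only in the limit $\varepsilon p\to\infty$. Wherever $B_S\le B_G$, neither is min-max. Still, by Theorem 5.2 the better of the two is within a factor $\frac43+O(\varepsilon)$ of the min-max bias at the normal model, uniformly in $p$.

Several points remain open. We have not evaluated $\lambda_c$, nor found (6.1) in closed form beyond it. For fixed $p$ and $\varepsilon$ outside the range of Theorem 3.2, we have only bounds on $B^*$. We do not claim that the ramp loss is itself min-max, and we have not studied its sampling distribution. Finally, the leverage has been measured with the true scatter matrix, and our lower bounds do not cover estimates which measure it with an estimated one.
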